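# Online Learning by Sampling with an Asymptotically Exact Sparsity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that read a stream of labelled examples, decide on the spot whether to keep each one, and learn only from those kept. Sparse online kernel classifiers and case-control subsampling work this way. We determine how many examples such a learner must keep, for every convex loss and with the exact leading constant. To come within a factor $c$ of the risk of the best of $N$ predictors, under an arbitrary distribution, $(1+o(1))\ln N/C_\ell(c)$ examples are necessary and sufficient. Here $C_\ell(c)$ is the least Shannon capacity in a family of channels determined by the loss. The count does not grow as the best risk tends to zero. For $c=1+\epsilon$ with $\epsilon$ small, it is about $(e/\epsilon)\ln N$ for the logit and square losses, and $(2/\epsilon^2)\ln N$ for the hinge loss. For kernel logistic regression with $B$ support vectors, we show that the known relative error of order $1/\sqrt B$ is optimal for such learners over all kernels. We improve it to $\tilde O(1/B)$ for linear and Gaussian kernels in fixed dimension.

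## 1. Introduction

An online kernel classifier pays in memory and time for every example that it turns into a support vector. Similar costs arise whenever examining an example is cheap and training on it is expensive. A common remedy is to evaluate the current model on each incoming example, keep it with a probability that reflects its difficulty, and forget it otherwise.

Zhang et al. (2013) analyzed such a rule, called OSKL, which samples in proportion to the derivative of the loss. When the sampling rate is tuned to the loss of the best classifier of norm $R$, their theorem gives a loss within a factor $1+\epsilon$ of that classifier's, using $\tilde O(R^2/\epsilon^2)$ support vectors. The guarantee is multiplicative, and its cost does not grow when errors are rare. Keeping the first $B$ examples cannot achieve this, since all informative examples may have probability far below $1/B$.

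This leaves open how many examples are really needed. The upper bound is tied to gradient descent and to losses with $|\ell'|=O(\ell)$. The accompanying lower bound treats one family of sequences, leaves a $poly(\ln T)$ gap, and does not address the dependence on $\epsilon$.

In this paper, we answer the question for all sampling rules and all convex losses. The key idea is to regard a good predictor as a channel from labels to predictions. A learner that selects examples by their labels chooses the input distribution of that channel. The value of a kept example is therefore a *capacity*. Our results are as follows.

- We give an algorithm that keeps $\ln N/C_\ell(c)+O(\sqrt{\ln N})$ examples and approaches $c$ times the best risk among $N$ predictors. It assumes nothing about the distribution and does not know the best risk.
- We prove a strong converse. With a constant fraction fewer examples, every sampling learner fails with probability tending to one, even on streams of length $\exp(N^{o(1)})$.
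- We compute $C_\ell(c)$. It is the capacity of a Z-channel for the logit and square losses, and of a binary symmetric channel for the hinge loss.
- For every bounded kernel, we bound the relative error in terms of the information gain. The bound is tight for worst-case kernels, and tight up to a logarithm for linear ones.

## 2. Related Work

**Online Sparse Kernel Learning** The closest work is that of Zhang et al. (2013). From it we take the pattern of sampling by difficulty, making updates of a fixed size, and averaging the iterates. Budget methods also delete support vectors (Dekel et al., 2008; Zhao et al., 2012; Li & Liao, 2024). Projection methods update their coefficients on examples that they do not store (Orabona et al., 2008; Jézéquel et al., 2019). They learn from discarded examples, so our lower bounds do not apply to them.

**Subsampling and Coresets** Local case-control sampling (Fithian & Hastie, 2014) and optimal subsampling (Wang et al., 2018) come with asymptotic variance formulas for a fixed parametric model. Sorscher et al. (2022) study data pruning in a teacher-student model. Coresets give multiplicative guarantees for logistic regression, but their size must depend on a complexity parameter of the data (Munteanu et al., 2018; Mai et al., 2021). We ask only for one good predictor, possibly outside the class, and need no such parameter.

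**Conservative and Interactive Learning** Without noise, halving keeps $\log_2N$ examples (Littlestone, 1988). Our formulas recover this count as $c\to\infty$. Given unlabelled data, multiplicative guarantees are known for classification with class-conditional queries, at the rate $1/\epsilon^2$ up to logarithms (Balcan & Hanneke, 2012). They are also known for active linear least squares, at the rate $1/\epsilon$ (Chen & Price, 2019). These results concern particular losses and do not identify constants.

**Information-Theoretic Methods** Vovk (1998) characterized, for general losses, the guarantees attainable against $N$ experts when every example is used. Our theorem is an analogue for the number of examples kept. Rényi divergences enter our proofs as they do in the coding bound of Gallager (1968) and the converse of Arimoto (1973). Our supermartingale is of the betting type (Waudby-Smith & Ramdas, 2024). Lemma 6 is closely related to strong data processing inequalities (Ordentlich & Polyanskiy, 2022). The Gaussian comparison in Theorem 4 follows Kakade et al. (2005) and Srinivas et al. (2010).

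## 3. Constant-Information Sampling (CIS)

We begin with notation. Labels lie in a set $\mathcal Y$ and predictions in a set $\mathcal A\subset\mathbb R^m$. We assume

**H1** $\mathcal A$ is compact and convex, and each $\ell(y,\cdot):\mathcal A\to[0,\infty]$ is convex and lower semicontinuous.

This includes the log loss $-\ln a_y$ on a probability simplex. With two labels, that is the logit loss written in terms of the predicted probability.

The examples $(\mathbf x_t,y_t)$, $t\le T$, are drawn independently from an unknown distribution. The risk of a predictor $g$ is $L(g)=\mathrm E\,\ell(y,g(\mathbf x))$. We compete with a class $\mathcal F$ satisfying

**H2** $\ell(y,f(\mathbf x))\le M$ for all $f,\mathbf x,y$, and $\{f(\mathbf x):f\in\mathcal F\}$ is finite for each $\mathbf x$.

Write $L^*=\inf_{f\in\mathcal F}L(f)$, and $L(\rho)=\mathrm E_{f\sim\rho}L(f)$ for a distribution $\rho$ on $\mathcal F$. All functions are assumed measurable.

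**Definition 1.** The *record* of a learner lists the examples kept so far and their arrival times. In round $t$, a *sampling learner* chooses a filter $F_t:\mathcal X\times\mathcal Y\to[0,1]$ from $t$, its record and a private random seed. It keeps $(\mathbf x_t,y_t)$ with probability $F_t(\mathbf x_t,y_t)$. Its output $\hat g$ is any predictor determined by the final record and the seed. It has *budget* $B$ if it never keeps more than $B$ examples.

**Definition 2.** A *channel* $W$ has finitely many input labels. To each it assigns a finitely supported distribution $W_y$ on predictions $a$ with $\sup_{y'}\ell(y',a)<\infty$. Let $d_W(y)=\mathrm E_{a\sim W_y}\ell(y,a)$. For $c>1$, the channel is *$c$-matched* if a single $a\in\mathcal A$ satisfies $\ell(y,a)\le c\,d_W(y)$ for every input $y$. Define
$$
C_\ell(c)=\inf\{\operatorname{cap}(W):W\text{ is not }c\text{-matched}\},
$$
where $\operatorname{cap}$ is the Shannon capacity in nats.

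Lemma 1 shows that $C_\ell(c)>0$. We exclude the degenerate case in which every channel is matched.

The algorithm has parameters $\theta,\delta>0$ and maintains a distribution $\pi$ on $\mathcal F$. Fix a pair $(\mathbf x,y)$. Write $\ell_f=\ell(y,f(\mathbf x))$, let $\ell_{\min}$ be its least value of positive $\pi$-probability, and let $q=\pi\{\ell_f=\ell_{\min}\}$.

- If $q\ge e^{-\delta}$, the pair is *easy*. Set $w_f=1$, $s=0$ and $\pi^y=\pi(\cdot\mid\ell_f=\ell_{\min})$.
- Otherwise it is *difficult*. Choose $u>-\ell_{\min}$ so that
$$
w_f=\frac{(\ell_f+u)^{-1/\theta}}{\mathrm E_\pi(\ell_f+u)^{-1/\theta}}\qquad\text{satisfies}\qquad \mathrm E_\pi w_f^{1+\theta}=e^{\theta\delta}. \tag{1}
$$
Set $d\pi^y=e^{-\theta\delta}w_f^{1+\theta}d\pi$ and $s=\mathrm E_{\pi^y}[\ell_f+u]$.

Such a $u$ exists because $\mathrm E_\pi w_f^{1+\theta}$ is continuous in $u$, tends to $q^{-\theta}>e^{\theta\delta}$ at the left endpoint, and tends to $1$ at infinity. In both cases, put $v(\mathbf x,y)=\mathrm E_{\pi^y}\ell_f$.

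---
**Algorithm 1** Constant-Information Sampling (CIS)

**Input:** prior $\pi_1$, factor $c$, parameters $\theta,\delta$, budget $B$

1. Set $G=M/(\theta\delta)$.
2. **For** $t=1,\dots,T$, with $w,s,v$ computed from $\pi_t$:
   - Let $g_t(\mathbf x)$ be the point $a\in\mathcal A$ of least norm such that $\ell(y,a)\le c\,v(\mathbf x,y)$ for all $y$.
   - Receive $(\mathbf x_t,y_t)$ and draw $Z_t\in\{0,1\}$ with $\Pr(Z_t=1)=s(\mathbf x_t,y_t)/G$.
   - If $Z_t=1$, keep the example and set $d\pi_{t+1}=w_f\,d\pi_t$. Otherwise set $\pi_{t+1}=\pi_t$.
   - Stop if $B$ examples have been kept.

**Output:** $\hat g=\frac1\tau\sum_{t\le\tau}g_t$, where $\tau$ is the last round executed.

---

By (1), each update moves $\pi$ by exactly $\delta$ in Rényi divergence of order $1+\theta$.

Call $(\theta,\delta)$ *admissible for $c$* if a channel is $c$-matched whenever some distribution $\mu$ satisfies
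$$
\sum_aW_y(a)^{\frac1{1+\theta}}\mu(a)^{\frac\theta{1+\theta}}\ge e^{-\frac{\theta\delta}{1+\theta}}\quad\text{for all inputs }y. \tag{2}
$$

**Theorem 1.** *Assume* **H1** *and* **H2**, *and let $(\theta,\delta)$ be admissible for $c$. Then Algorithm 1 is a well-defined sampling learner. Fix $\beta\in(0,1)$ and a distribution $\rho$ on $\mathcal F$, and suppose that*
$$
B\ge\frac{\mathrm{KL}(\rho\|\pi_1)+\theta^{-1}\ln(1/\beta)}{\delta}.
$$
*With probability at least $1-\beta$,*
$$
L(\hat g)\le c\,L(\rho)+\frac{cMB}{T}. \tag{3}
$$
*Every pair with $\theta\le1$ and $\delta<C_\ell(c)-(m+2)\theta$ is admissible. In particular, if $|\mathcal F|=N$, then (3) holds with $L^*$ in place of $L(\rho)$ for a budget*
$$
B=\frac{\ln N}{C_\ell(c)}+O\big(\sqrt{\ln N}\big)\qquad(N\to\infty), \tag{4}
$$
*where the implied constant depends only on $C_\ell(c)$, $m$ and $\beta$.*

**Remark 1** The budget involves neither $L^*$, $M$ nor $T$. The bound $M$ affects only how long a stream is needed to make the last term of (3) negligible.

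The next theorem shows that the leading term of (4) cannot be improved.

**Theorem 2.** *Assume* **H1** *and let $C'>C_\ell(c)$. There are constants $M,\Delta,K,\eta>0$ with the following property. For every $N$ there is a class of $N$ predictors satisfying* **H2** *such that, for all $T$ and every sampling learner with budget $B$, some distribution gives*
$$
\Pr\big(L(\hat g)\le cL^*+\Delta\big)\le K\left(\frac{e^{C'B}\ln(eT)}{N}\right)^{\eta}.
$$

Thus $\ln N/C_\ell(c)$ is a sharp threshold whenever $T/\ln N\to\infty$ and $\ln T=N^{o(1)}$. We now evaluate it. Below, $h$ is the binary entropy.

*Table 1.* Critical capacities.

| Loss | $C_\ell(c)$ | $1/C_\ell(1+\epsilon)$ as $\epsilon\to0$ | Admissible $\delta$ for $\theta=1$ |
|---|---|---|---|
| Log loss, any finite $\mathcal Y$ with at least two labels | $\ln\big(1+(c-1)c^{-c/(c-1)}\big)$ | $\sim e/\epsilon$ | $(1-1/c)/4$ |
| Square loss, $\mathcal A=\mathcal Y=[0,1]$ | $\ln\big(1+(c-1)c^{-c/(c-1)}\big)$ | $\sim e/\epsilon$ | $(1-1/c)/4$ |
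| Hinge loss $1-ya$, $\mathcal A=[-1,1]$, $y=\pm1$ | $\ln2-h\big(\frac1{2c}\big)$ | $\sim2/\epsilon^2$ | $(1-1/c)^2/4$ |

**Theorem 3.** *The entries of Table 1 hold. For every loss satisfying* **H1** *with $m=1$, the hinge value is a lower bound on $C_\ell(c)$ and the hinge parameters are admissible.*

**Remark 2** The last column gives bounds for every $N$. The factor $1+\epsilon$ costs at most $\lceil4(1+1/\epsilon)\ln(N/\beta)\rceil$ examples for the log loss, whatever the number of labels. It costs at most $\lceil4(1+1/\epsilon)^2\ln(N/\beta)\rceil$ for any convex loss of a scalar prediction.

Finally, we return to kernels. Let $\kappa(\mathbf x,\mathbf x)\le1$, with a separable RKHS $\mathcal H_\kappa$. Let $L_R^*$ be the least logit risk $\mathrm E\ln(1+e^{-yf(\mathbf x)})$ over $\|f\|_{\mathcal H_\kappa}\le R$. The information gain is
$$
\Gamma_B(\lambda)=\sup_{\mathbf x^1,\dots,\mathbf x^B}\tfrac12\ln\det\big(I+\lambda^{-1}[\kappa(\mathbf x^i,\mathbf x^j)]_{ij}\big).
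$$

**Theorem 4.** *(a) Let $\lambda>0$, and suppose that*
$$
\epsilon:=\frac{\lambda R^2+\Gamma_B(\lambda)+\ln(1/\beta)}{B}\le\frac18 .
$$
*With a suitable prior and budget $B$, Algorithm 1 satisfies, with probability at least $1-\beta$,*
$$
L(\hat g)\le\big(1+O(\epsilon)\big)L_R^*+\frac{2B\,(R+\ln(4/\epsilon))}{T}.
$$
*The implied constant is absolute. The value $\hat g(\mathbf x)$ depends on $\mathbf x$ only through $\kappa(\mathbf x,\mathbf x)$ and its kernel values with the kept examples.*

*(b) Suppose that some $d+1$ points have an identity kernel matrix, and let $\nu\in(0,1]$. Take any $T$ and any sampling learner that keeps at most $B$ examples in expectation. There is a distribution with $L_R^*\le\nu+(1+R)e^{-R/2}$ on which, with probability at least $1/7$,*
$$
L(\hat g)-L_R^*\ge\frac\nu{80}\min\Big\{1,\frac{R^2}{2d},\frac d{36B}\Big\}.
$$

**Remark 3** Fix $\beta$, and let $1\le R^2\le B$. Since $\Gamma_B(\lambda)\le B/(2\lambda)$, every kernel allows $\epsilon=O(R/\sqrt B)$, the rate of OSKL. Part (b) with $d\asymp R\sqrt B$ shows that this rate is optimal over all kernels. For the linear kernel on the unit ball of $\mathbb R^d$, taking $\lambda=d/R^2$ gives $\epsilon=O\big(\frac dB\ln(2+BR^2/d^2)\big)$. Part (b) matches this up to the logarithm when $2\le d\le R\sqrt B$. For a Gaussian kernel on a bounded subset of $\mathbb R^d$, we have $\Gamma_B(1)=O(\ln^{d+1}B)$ (Srinivas et al., 2010), so $\epsilon=O\big((R^2+\ln^{d+1}B)/B\big)$.

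## 4. Analysis

We use one standard fact about finite channels (Gallager, 1968, Theorem 4.5.1). The output distribution $\mu$ of a capacity-achieving input satisfies
$$
\mathrm{KL}(W_y\|\mu)\le\operatorname{cap}(W)\quad\text{for every input }y. \tag{5}
$$
For a distribution $P$ on labels, let $H(P)=\inf_a\mathrm E_{y\sim P}\ell(y,a)$.

### 4.1. Unmatched Channels

**Lemma 1.** *A channel is not $c$-matched if and only if some distribution $P$ on at most $m+1$ of its inputs satisfies $H(P)>c\,\mathrm E_Pd_W(y)$. Any such $P$ satisfies*
$$
\sum_a\min_{y\in\operatorname{supp}P}W_y(a)<1/c. \tag{6}
$$
*Moreover, $C_\ell(c)\ge2(1-1/c)^2/(m+1)^2$.*

*Proof.* Such a $P$ clearly rules out a match. Conversely, suppose that the convex sets $\{a:\ell(y,a)\le c\,d_W(y)\}$ have no common point. By Helly's theorem, this already holds for some $n\le m+1$ inputs. For these inputs, let
$$
S=\{z\in\mathbb R^n:\text{some }a\text{ has }\ell(y,a)\le z_y\text{ for all }y\}.
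$$
By **H1**, $S$ is closed and convex. It is nonempty, closed under increasing coordinates, and misses $c\,d_W$. Strict separation gives a vector $P\ge0$ with $\inf_S\langle P,z\rangle>c\langle P,d_W\rangle$. Since $S\subset[0,\infty)^n$, we may increase every coordinate of $P$ slightly and normalize. The infimum then equals $H(P)$.

Next, $\mathrm E_Pd_W(y)\ge H(P)\sum_a\min_yW_y(a)$ and $0<H(P)<\infty$, which gives (6). By (5) and Pinsker's inequality, the left side of (6) is at least $1-(m+1)\sqrt{\operatorname{cap}(W)/2}$. This proves the last claim. ∎

### 4.2. Proof of Theorem 1

The following lemma describes one round.

**Lemma 2.** *For every $(\mathbf x,y)$ and $\pi$-almost every $f$,*
$$
s\big(e^{\theta\delta}w_f^{-\theta}-1\big)\le\ell_f-v, \tag{7}
$$
*and $0\le s\le G$. If $(\theta,\delta)$ is admissible, the prediction in Algorithm 1 exists.*

*Proof.* For an easy pair, (7) reads $0\le\ell_f-\ell_{\min}$. For a difficult pair, (1) shows that $w_f^\theta(\ell_f+u)$ equals a constant $k$. Hence $s=e^{-\theta\delta}k\,\mathrm E_\pi w_f=e^{-\theta\delta}k$, and so $se^{\theta\delta}w_f^{-\theta}=\ell_f+u$. Subtracting $s=v+u$ gives (7) with equality.

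Jensen's inequality gives $\mathrm E_\pi w_f^{-\theta}\ge1$. Averaging (7) over $\pi$ therefore yields $s(e^{\theta\delta}-1)\le M$, so $s\le G$.

Let $W_y$ and $\mu$ be the laws of $f(\mathbf x)$ under $\pi^y$ and $\pi$. Then $d_W(y)=v(\mathbf x,y)$. The density $d\pi^y/d\pi$ depends only on $f(\mathbf x)$, so the left side of (2) is $\mathrm E_\pi(d\pi^y/d\pi)^{1/(1+\theta)}$. This equals $q^{\theta/(1+\theta)}$ for an easy pair and $e^{-\theta\delta/(1+\theta)}$ for a difficult one. Thus (2) holds for every label. By admissibility, any finitely many of the constraints $\ell(y,a)\le c\,v(\mathbf x,y)$ have a common solution. By compactness, all of them do. ∎

We now prove (3). Since $\rho\ll\pi_1$ and every $\pi_t$ is equivalent to $\pi_1$, we may average (7) over $\rho$. Let $\xi_t=\mathrm E_\rho\ln w_f$ in round $t$. Using $e^{-\theta\xi_t}\le\mathrm E_\rho w_f^{-\theta}$ and the choice of $g_t$, we obtain
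$$
\mathrm E\big[e^{Z_t\theta(\delta-\xi_t)}\,\big|\,\text{past},\mathbf x_t,y_t\big]
\le1+\frac{\mathrm E_\rho\ell_f-\ell(y_t,g_t(\mathbf x_t))/c}{G}.
$$
Integrate over $(\mathbf x_t,y_t)$ and use $1+z\le e^z$. It follows that
$$
\exp\sum_{t\le n}\Big[Z_t\theta(\delta-\xi_t)+\frac{L(g_t)/c-L(\rho)}G\Big]
$$
is a supermartingale in $n$. The updates telescope:
$$
\sum_{t\le\tau}Z_t\xi_t=\mathrm E_\rho\ln\frac{d\pi_{\tau+1}}{d\pi_1}\le\mathrm{KL}(\rho\|\pi_1).
$$
Apply optional stopping, Markov's inequality and the convexity of $L$. With probability at least $1-\beta$,
$$
\theta\delta\sum_{t\le\tau}Z_t+\frac\tau G\Big(\frac{L(\hat g)}c-L(\rho)\Big)\le\theta\,\mathrm{KL}(\rho\|\pi_1)+\ln\frac1\beta\le\theta\delta B.
$$
If the budget is exhausted, this gives $L(\hat g)\le cL(\rho)$. Otherwise $\tau=T$, and (3) follows from $G\theta\delta=M$.

It remains to relate (2) to capacity.

**Lemma 3.** *If a channel with $n$ inputs satisfies (2) and $\theta\le1$, then $\operatorname{cap}(W)\le\delta+(n+1)\theta$.*

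*Proof.* Fix an input distribution $P$ with output distribution $\bar W$, and put $r=W_y(a)/\bar W(a)$. Expectations refer to the joint law of $(y,a)$. Averaging (2) over $P$ and applying Hölder's inequality,
$$
e^{-\frac{\theta\delta}{1+\theta}}\le\mathrm E\Big[\Big(\frac{\mu(a)}{\bar W(a)}\Big)^{\frac\theta{1+\theta}}r^{-\frac\theta{1+\theta}}\Big]\le\big(\mathrm E\,r^{-\theta}\big)^{\frac1{1+\theta}}.
$$
Thus $\mathrm E\,r^{-\theta}\ge1-\theta\delta$. The exponential series gives $r^{-\theta}\le1-\theta\ln r+\theta^2(r+1/r)$. Also $\mathrm E[1/r]\le1$ and $\mathrm E\,r\le\mathrm E[1/P(y)]\le n$. Hence the mutual information $\mathrm E\ln r$ is at most $\delta+(n+1)\theta$. ∎

Suppose that an unmatched channel satisfies (2). By Lemma 1, it has an unmatched subchannel with at most $m+1$ inputs. Lemma 3 then gives $C_\ell(c)\le\delta+(m+2)\theta$, which proves the admissibility claim.

For (4), take $\pi_1$ uniform, $\rho$ concentrated on a best predictor, $\theta=(\ln N)^{-1/2}$ and $\delta=C_\ell(c)-(m+3)\theta$. ∎

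### 4.3. Proof of Theorem 2

Choose an unmatched channel $W$ and constants with $\operatorname{cap}(W)<C_1<C_2<C'$. Take $P$ from Lemma 1 and $\mu$ from (5). Put
$$
H=H(P),\qquad D=\mathrm E_Pd_W(y),\qquad\Delta=(H-cD)/2>0.
$$
Let $r(a,y)=W_y(a)/\mu(a)$, and let $\bar r\ge1$ be its maximum. As $\vartheta\to0$, the quantity $\vartheta^{-1}\ln\mathrm E_\mu r(a,y)^{1+\vartheta}$ tends to $\mathrm{KL}(W_y\|\mu)$. We can therefore fix $\vartheta\in(0,1]$ such that
$$
\mathrm E_{a\sim\mu}\,r(a,y)^{1+\vartheta}\le e^{\vartheta C_1}\quad\text{for all inputs }y. \tag{8}
$$
The constants $K_1,K_2$ below depend only on these choices.

Let $\mathcal X=(\operatorname{supp}\mu)^N$ and $f_i(\mathbf x)=x_i$. Then **H2** holds with $M$ independent of $N$. Under the reference distribution $\mathbb P_0$, we draw $y\sim P$ and $\mathbf x\sim\mu^N$ independently. For $1\le i\le N$, let $\mathbb P_i$ have density $r_i=r(x_i,y)$ with respect to $\mathbb P_0$. Under $\mathbb P_i$, the coordinate $x_i$ has law $W_y$ given $y$, so $L^*\le D$.

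Call $g$ *good for $i$* if its risk under $\mathbb P_i$ is at most $cD+\Delta=H-\Delta$.

**Lemma 4.** *Every predictor is good for at most $K_1$ indices.*

*Proof.* Let $M_0=H/\min_{y\in\operatorname{supp}P}P(y)$ and $\bar\ell=\min\{\ell(y,g(\mathbf x)),M_0\}$. For each $\mathbf x$ we have $\mathrm E_{y\sim P}\bar\ell\ge H$, whether or not the truncation is active. If $g$ is good for $i$, then $\mathrm E_0[(1-r_i)\bar\ell]\ge\Delta$.

Under $\mathbb P_0$ and given $y$, the functions $1-r_i$ are independent and centered. They are therefore orthogonal in $L^2(\mathbb P_0)$, with squared norms at most $\bar r$. Bessel's inequality bounds the number of good indices by $K_1=\bar rM_0^2/\Delta^2$. ∎

Fix the learner's seed. A filter can favor unusual values of $\mathbf x$ as well as particular labels, and we must show that it does so for few coordinates. Let $p_t=\mathrm E_0F_t$, with the record held fixed. Let $Q_t$ have density $F_t/p_t$ with respect to $\mathbb P_0$, and define
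$$
D_{t,i}=\mathrm{KL}\big(Q_t(y,x_i)\,\big\|\,Q_t(y)\otimes\mu\big),
$$
with $D_{t,i}=0$ if $p_t=0$. Because $\mathbb P_0$ is a product measure,
$$
\sum_iD_{t,i}\le\mathrm{KL}(Q_t\|\mathbb P_0)\le\ln(1/p_t).
$$
We also have $p\ln(1/p)\le p\ln T+1/T$ and $\mathrm E_0\sum_tp_t\le B$. Hence
$$
\sum_i\mathrm E_0\sum_{t\le T}p_tD_{t,i}\le B\ln T+1. \tag{9}
$$

Let $\tau_i$ be the largest $n\in\{0,\dots,T\}$ with $\sum_{t\le n}p_tD_{t,i}\le1$. Each summand is known before its round, so $\tau_i$ is a stopping time for the record. Let $\Lambda_{i,n}$ be the likelihood ratio of the record after $n$ rounds, under $\mathbb P_i$ against $\mathbb P_0$.

**Lemma 5.** $\mathrm E_0\,\Lambda_{i,\tau_i}^{1+\vartheta}\le\exp(K_2+\vartheta C_2B)$.

*Proof.* Condition on the record before round $t$. Write $p=p_t$, $p'=\mathrm E_0[F_tr_i]$ and $b=\sqrt{D_{t,i}}$. Pinsker's inequality and (8) give
$$
|p'-p|\le p\bar rb,\qquad\mathrm E_0[F_tr_i^{1+\vartheta}]\le p\big(e^{\vartheta C_1}+\bar r^2b\big).
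$$
Keeping the example multiplies the likelihood ratio by $r_i$. Discarding it multiplies the ratio by $\varrho=(1-p')/(1-p)\le\bar r$. Since $z^{1+\vartheta}$ is $2\bar r$-Lipschitz on $[0,\bar r]$,
$$
(1-p)\varrho^{1+\vartheta}\le1-p+2p\bar r^2b.
$$
This term is absent when $p=1$.

Let $B_t$ count the examples kept through round $t$, and put $\zeta=1-e^{-\vartheta(C_2-C_1)}$. In conditional expectation, round $t$ multiplies $\Lambda_{i,t-1}^{1+\vartheta}e^{-\vartheta C_2B_{t-1}}$ by at most
$$
1+p(3\bar r^2b-\zeta)\le1+K_2\,p_tD_{t,i},\qquad K_2=\frac{9\bar r^4}{4\zeta}.
$$
Thus $\Lambda_{i,n}^{1+\vartheta}\exp\big(-\vartheta C_2B_n-K_2\sum_{t\le n}p_tD_{t,i}\big)$ is a $\mathbb P_0$-supermartingale. Stopping at $\tau_i$ proves the lemma. ∎

Let $E_i$ be the event that either $\tau_i<T$, or $\tau_i=T$ and $\hat g$ is good for $i$. This event is determined at time $\tau_i$, and it contains the event that $\hat g$ is good for $i$. By (9), Markov's inequality and Lemma 4,
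$$
\sum_i\mathbb P_0(E_i)\le B\ln T+1+K_1.
$$
Put $\eta=\vartheta/(1+\vartheta)$. Hölder's inequality and Lemma 5 give
$$
\mathbb P_i(E_i)=\mathrm E_0[\Lambda_{i,\tau_i}1_{E_i}]\le e^{K_2}\big(e^{C_2B}\,\mathbb P_0(E_i)\big)^\eta.
$$
By concavity,
$$
\frac1N\sum_i\mathbb P_i(\hat g\text{ is good for }i)\le e^{K_2}\left(\frac{e^{C_2B}(B\ln T+1+K_1)}N\right)^\eta.
$$
Since $C_2<C'$, the numerator is $O(e^{C'B}\ln(eT))$. Average over the seed and choose the index with the smallest success probability. ∎

### 4.4. Proof of Theorem 3

For distributions $W_0,W_1$ on a finite set, write $W_p=(1-p)W_0+pW_1$ and $\mathrm{BC}(W_0,W_1)=\sum_a\sqrt{W_0(a)W_1(a)}$. Sums run over the union of the supports. By Cauchy–Schwarz,
$$
\mathrm{BC}(W_0,W_1)^2\le\sum_a\frac{W_0(a)W_1(a)}{W_p(a)}\qquad(0<p<1). \tag{10}
$$

**Lemma 6.** *For the log or square loss, let $W$ be a channel that is not $c$-matched. There are mixtures $W_0,W_1$ of its rows and a number $p_*\in(0,1)$ such that*
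$$
\sum_a\frac{W_0(a)W_1(a)}{W_{p_*}(a)}<\frac1c. \tag{11}
$$

*Proof.* Take $P$ from Lemma 1. For the square loss, $P$ has exactly two labels, with probabilities $1-p_*$ and $p_*$. Then $H(P)=\operatorname{Var}(y)$ and $\mathrm E_Pd_W\ge\mathrm E\operatorname{Var}(y\mid a)$. The last quantity is $\operatorname{Var}(y)$ times the left side of (11), as required.

For the log loss, $H(P)$ is the entropy of $y$, and $\mathrm E_Pd_W$ is at least its conditional entropy given $a$. So some label, with prior probability $z\in(0,1)$ and posterior probability $U=U(a)$, satisfies $\mathrm E[-U\ln U]<-z\ln z/c$. Since
$$
-U\ln U=\int_0^\infty\frac{U(1-U)}{(U+t)(1+t)}\,dt,
$$
some $t>0$ satisfies
$$
\mathrm E\,\frac{U(1-U)}{U+t}<\frac1c\cdot\frac{z(1-z)}{z+t}.
$$
Let $W_1$ be the row of this label and $W_0$ the $P$-weighted mixture of the other rows. Then $U=zW_1/W_z$. Substituting gives (11) with $p_*=z(1+t)/(z+t)$. ∎

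The Z-channel with crossover $q$ has rows $\mathrm{Ber}(0)$ and $\mathrm{Ber}(1-q)$. Its capacity
$$
C_Z(q)=\ln\big(1+(1-q)q^{q/(1-q)}\big)
$$
is continuous and decreasing in $q$. The first two rows of Table 1 list $C_Z(1/c)$.

**Lemma 7.** *If (11) holds, the channel with rows $W_0,W_1$ has capacity at least $C_Z(1/c)$.*

*Proof.* We first reduce to two outputs. The mutual information $I(p)$ under the input $\mathrm{Ber}(p)$ vanishes at $0$ and $1$. Direct computation gives
$$
-I''(p)=J(p):=\sum_a\frac{(W_1-W_0)^2}{W_p},\qquad p(1-p)J(p)=1-\sum_a\frac{W_0W_1}{W_p}. \tag{12}
$$
Consider the statistic $(W_1-W_0)/(J(p_*)W_{p_*})$. Its means under $W_1$ and $W_0$ differ by $1$. Its variance $V(p)$ under $W_p$ is therefore a quadratic with leading coefficient $-1$, nonnegative on $[0,1]$. So $V(p)=(p-p_-)(p_+-p)$ with $p_-\le0$ and $p_+\ge1$. Cauchy–Schwarz gives $J(p)\ge1/V(p)$, with equality at $p_*$.

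Put $b_j=(j-p_-)/(p_+-p_-)$ for $j=0,1$. The channel with rows $\mathrm{Ber}(b_0),\mathrm{Ber}(b_1)$ has $J=1/V$. Subtracting its mutual information from $I$ leaves a concave function that vanishes at both endpoints. Its capacity is therefore no larger than the original one.

Write $b_0=\sin^2\varphi$ and $b_1=\sin^2(\varphi+\psi)$ with $0\le\varphi<\varphi+\psi\le\pi/2$. The two channels have the same $J(p_*)$, so (10), (11) and (12) give $\cos^2\psi<1/c$. By symmetry, we may assume $b_0+b_1\le1$.

We next show that the capacity does not increase as $\varphi$ decreases to $0$ with $\psi$ fixed. Let $\chi(z)=\ln\frac z{1-z}=-h'(z)$. The capacity-achieving output $\mathrm{Ber}(b)$ satisfies
$$
\chi(b)=\frac1{b_1-b_0}\int_{b_0}^{b_1}\chi(z)\,dz.
$$
Put $z_j=|\chi(b_j)-\chi(b)|/2$, so that $|b_j-b|=2\sqrt{b_j(1-b_j)\,b(1-b)}\,\sinh z_j$. For $\varphi>0$, the envelope theorem gives
$$
\frac{d\operatorname{cap}}{d\varphi}=\frac{2(b-b_0)(b_1-b)}{(b_1-b_0)\sqrt{b(1-b)}}\Big(\frac{z_1}{\sinh z_1}-\frac{z_0}{\sinh z_0}\Big).
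$$
By the error formula for the trapezoid rule,
$$
z_1-z_0=\frac{\chi(b_0)+\chi(b_1)}2-\chi(b)=\frac1{2(b_1-b_0)}\int_{b_0}^{b_1}(z-b_0)(b_1-z)\chi''(z)\,dz.
$$
The function $\chi''$ is increasing and odd about $1/2$. The weight is symmetric about $(b_0+b_1)/2\le1/2$. Hence $z_1\le z_0$, and the derivative is nonnegative. At $\varphi=0$ the capacity is $C_Z(\cos^2\psi)\ge C_Z(1/c)$. ∎

*Log and square losses.* Mixing rows cannot increase capacity, so Lemmas 6 and 7 give $C_\ell(c)\ge C_Z(1/c)$.

For the reverse inequality, fix $q<1/c$. Send label $0$ to a prediction $a_0$. Send label $1$ to $a_0$ with probability $q$, and to $a_1$ otherwise.

- For the square loss, take $a_0=0$ and $a_1=1$. A match would require both $a=0$ and $(1-a)^2\le cq<1$.
- For the log loss, let $a_0$ and $a_1$ give label $1$ the probabilities $p$ and $1/2$, and take $P=\mathrm{Ber}(p)$. Then $\mathrm E_Pd_W/H(P)\to q$ as $p\to0$, so the channel is unmatched for small $p$. Any further labels can be given a tiny predicted probability without affecting the strict inequality.

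Letting $q\uparrow1/c$ proves the formula.

*Scalar losses.* If $m=1$, then by (6) an unmatched channel has two rows with overlap below $1/c$. Under the uniform input on these rows, the best decoder errs with probability below $1/(2c)$. Fano's inequality gives $C_\ell(c)\ge\ln2-h(1/(2c))$. For the hinge loss, the binary symmetric channel with outputs $\pm1$ and crossover $q<1/(2c)$ is unmatched, since a match would require $1-ya<1$ for both labels. This proves equality.

*Admissibility.* For $\theta=1$, condition (2) says that $\mathrm{BC}(W_y,\mu)\ge e^{-\delta/2}$. By concavity, the same holds for mixtures of rows. Let $W_0,W_1$ be two such mixtures and let $\delta\le1/4$. The triangle inequality for the angles between $\sqrt{W_0}$, $\sqrt\mu$ and $\sqrt{W_1}$ gives
$$
\mathrm{BC}(W_0,W_1)^2\ge(2e^{-\delta}-1)^2\ge1-4\delta.
$$
For $\delta=(1-1/c)/4$, this and (10) rule out (11). For $\delta=(1-1/c)^2/4$, the total variation distance between two rows is at most $\sqrt{1-\mathrm{BC}^2}\le1-1/c$. This rules out (6) when $m=1$. The third column of Table 1 follows by expansion at $c=1$. ∎

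### 4.5. Proof of Theorem 4

Here we write $\ell(y,z)=\ln(1+e^{-yz})$ in terms of the logit $z$, and $\sigma(z)=1/(1+e^{-z})$.

*Part (a).* Let $\pi_1$ be the centered Gaussian process with covariance $\kappa/\lambda$. A sample $f$ predicts by clipping $f(\mathbf x)$ at $\pm(R+\ln(2/\epsilon))$, rounding toward zero to a multiple of $\epsilon$, and applying $\sigma$. Then **H2** holds with $M=R+\ln(4/\epsilon)$. Use $\theta=1$, $\delta=\epsilon$ and $c=1/(1-4\epsilon)\le2$, which Theorem 3 permits.

The updates involve $f$ only at the kept points. Given those values, the law of $f(\mathbf x)$ is determined by the kernel values named in the theorem. Hence so is $\hat g(\mathbf x)$.

We now construct $\rho$. Let $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$ and $A_0=\lambda I$. For $j=1,\dots,B$, choose $\mathbf x^j$ attaining at least half the supremum of $\langle\phi(\mathbf x),A_{j-1}^{-1}\phi(\mathbf x)\rangle$, and set $A_j=A_{j-1}+\phi(\mathbf x^j)\otimes\phi(\mathbf x^j)$. Put $V=\sup_{\mathbf x}\langle\phi(\mathbf x),A_B^{-1}\phi(\mathbf x)\rangle$. The suprema decrease with $j$, so the determinant lemma gives
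$$
\frac B2\ln(1+V/2)\le\Gamma_B(\lambda)\le\epsilon B.
$$
Thus $V=O(\epsilon)$.

Let $f_*$ attain $L_R^*$. Let $\rho$ be the Gaussian process with mean $f_*$ and covariance $\langle\phi(\mathbf x),A_B^{-1}\phi(\mathbf x')\rangle$. It differs from $\pi_1$ in finitely many directions, and the formula for the divergence between Gaussians gives
$$
\mathrm{KL}(\rho\|\pi_1)\le\lambda R^2/2+\Gamma_B(\lambda).
$$
The budget condition of Theorem 1 therefore holds.

It remains to show that $L(\rho)\le(1+O(\epsilon))L_R^*$. The logit loss satisfies $\ell''\le|\ell'|\le\ell$, where the second inequality is the condition used by Zhang et al. (2013). Hence $\ell(y,z+t)\le e^{|t|}\ell(y,z)$, and
$$
\ell(y,z+t)\le\ell(y,z)+t\,\ell'(y,z)+\tfrac12t^2e^{|t|}\ell(y,z).
$$
A centered Gaussian perturbation of variance $O(\epsilon)$ thus multiplies the expected loss by at most $1+O(\epsilon)$. Clipping adds at most $\epsilon e^{-R}/2\le\epsilon\,\ell(y,f_*(\mathbf x))$. Rounding multiplies the loss by at most $e^\epsilon$. Now apply (3).

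*Part (b).* We adapt Assouad's method (Tsybakov, 2009) to filtered streams. Let $\gamma^2$ be the minimum in the statement, and let $\mathbf x^0,\dots,\mathbf x^d$ be the given points. For $\omega\in\{\pm1\}^d$, put
$$
f_\omega=\frac R2\phi(\mathbf x^0)+\gamma\sum_{i=1}^d\omega_i\phi(\mathbf x^i),
$$
which has norm at most $R$. Give $\mathbf x^0$ probability $1-\nu$ and each other point probability $\nu/d$. Let $\Pr(y=1\mid\mathbf x)=\sigma(f_\omega(\mathbf x))$. Then $f_\omega$ is the Bayes predictor, and its risk is at most $\nu+(1+R)e^{-R/2}$.

Flipping $\omega_i$ changes probabilities only at $\mathbf x^i$, by factors $e^{\pm\gamma}$. In a given round, let $p^i$ be the probability under $\omega$ of keeping an example at $\mathbf x^i$. Let $p^\varnothing$ be the probability of discarding the example.

The kept outcomes contribute at most $e^\gamma(e^\gamma-1)^2p^i\le9\gamma^2p^i$ to the $\chi^2$-divergence of that round. The discard probability changes by at most $(e^\gamma-1)\min\{p^i,p^\varnothing\}$ and remains at least $e^{-\gamma}p^\varnothing$. So the discard outcome also contributes at most $9\gamma^2p^i$.

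Since $\mathrm{KL}\le\chi^2$, the chain rule shows that the $d$ divergences from the law of the record under $\omega$ to its neighbors sum to at most $18\gamma^2B\le d/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$.

Estimate $\omega_i$ by the label that $\hat g(\mathbf x^i)$ favors, breaking ties arbitrarily. For uniform $\omega$, the expected fraction of wrong signs is at least $1/4$. Hence, for some $\omega$, at least $d/8$ signs are wrong with probability at least $1/7$. By Pinsker's inequality, each wrong sign adds at least
$$
\frac\nu d\cdot2\Big(\sigma(\gamma)-\frac12\Big)^2\ge\frac{\nu\gamma^2}{10d}
$$
to the excess risk. This proves the claim. ∎

## 5. Conclusion

We have shown that a sampling learner must keep $(1+o(1))\ln N/C_\ell(c)$ examples to come within a factor $c$ of the best of $N$ predictors, and that this many suffice. The formula quantifies the benefit of a curved loss: the logit loss needs order $1/\epsilon$ examples per unit of $\ln N$, while the hinge loss needs order $1/\epsilon^2$. For kernels, derivative sampling is optimal in the worst case up to logarithmic factors, and can be improved quadratically when the information gain is small.

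Three questions remain. We have not optimized the stream length in (3). The output of CIS need not belong to the class, and we have not determined the cost of requiring this. Finally, CIS integrates over a posterior, and we do not give an efficient implementation for kernels.
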